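# A Short Proof of Nagaev-Type Inequalities for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Lou and Wu recently established sharp tail probability inequalities for stochastic gradient descent and its Polyak-Ruppert average when the gradient noise has only a finite $q$-th moment. We prove both inequalities, under the same assumptions, by one short and self-contained argument. A drift estimate bounds the $q$-th moment of the distance from the iterates to a ball around the minimizer. A convex function that is exponential on the left and polynomial on the right then produces the Gaussian and polynomial tails together. No auxiliary recursion, blocking, truncation of the noise or quoted concentration inequality is needed. The constants are free of the dimension, the last iterate is controlled in norm, and the bound for the average includes the step-size exponent $1/2$.**

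***Index Terms*—Heavy tails, Lyapunov function, Martingale, Nagaev inequality, Stochastic gradient descent.**

## I. Introduction

Stochastic gradient descent (SGD) [1] processes one observation at a time, which makes it a standard method for estimation from data streams. Its target is

$$\omega^*=\underset{\omega\in\mathbb R^d}{\arg\min}\ F(\omega),\qquad F(\omega)=\mathbb E f(\omega,X).$$

From independent copies $X_1,X_2,\dots$ of $X$, one computes the iterates and their Polyak-Ruppert average ([2, 3]),

$$\omega_t=\omega_{t-1}-\gamma_t\nabla f(\omega_{t-1},X_t),\qquad \bar\omega_t=\frac1t\sum_{s=1}^t\omega_s,\tag{1}$$

where $\gamma_t=\gamma_1t^{-\beta}$ with $\gamma_1>0$ and $\beta\in(0,1)$.

For sums of independent variables with $q$ moments, Nagaev's inequality [4] bounds the tail by a Gaussian term plus a polynomial term. An analogue for averaged SGD in linear regression was found in [5]. The main results of Zhang, Lou and Wu [6, Theorems 9 and 10] give such bounds for both $\omega_t$ and $\bar\omega_t$ with a general strongly convex objective. Their proof develops a Burkholder-type inequality and functional dependence measures, and compares (1) with a nonlinear and a linear autoregression. It controls a coupling error by blocks of growing length, and then adapts Nagaev's moment generating function argument to two truncated recursions. We know of no other proof under these assumptions. Related Nagaev-type results treat constant step sizes [7], noise with uniformly bounded conditional moments [8], and stationarity in nonconvex problems [9].

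We work directly with the Doob martingale of the quantity to be bounded. This device goes back to [10]. It was developed for contracting Markov chains in [11, 12] and applied to Polyak-Ruppert averages in [13, 14], and these works are the closest to ours in method. The obstacle here is that the size of the gradient noise grows with $|\omega_{t-1}-\omega^*|$, so the conditional variances of the martingale are unbounded. In [11, 14], the effect of the noise is assumed to be controlled uniformly in the state. State dependence is allowed in [12, Proposition 4.4], but the contraction there is uniform in time and the moment order exceeds the tail exponent.

Two observations remove the obstacle. First, inside a fixed ball around $\omega^*$ the conditional variance is bounded, so only the distance to that ball needs further control. The $q$-th moment of this distance is $O(\gamma_t^{q-1})$, whereas that of the distance to $\omega^*$ is $O(\gamma_t^{q/2})$. Second, one Taylor expansion gives a Nagaev inequality for any martingale whose conditional variances are bounded up to an error that is small in $L^{q/2}$.

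Section II gives the assumptions and the first observation. Section III gives the second, followed by the two theorems. Section IV contains the complete proofs.

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $x_+=\max\{x,0\}$, and we use $0^0=1$. The symbol $\mathbb E_h$ denotes conditional expectation given $X_1,\dots,X_h$, with $\mathbb E_0=\mathbb E$. Positive constants $C,c$ may change from line to line. They depend only on $\beta$, $\gamma_1$ and the parameters $q,\mu,L$ below. The relation $a\lesssim b$ means $a\le Cb$.

## II. Moment inequalities

### A. Assumptions

Fix $q\ge2$. As in [6], the gradients are unbiased, $\mathbb E\nabla f(\omega,X)=\nabla F(\omega)$, and $\nabla F(\omega^*)=0$. The following conditions are those of [6].

**Assumption 1.** For some $\mu>0$ and all $\omega,\omega'$,
$$(\omega-\omega')^\top\{\nabla F(\omega)-\nabla F(\omega')\}\ge\mu|\omega-\omega'|^2 .$$

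**Assumption 2.** For some positive $M_2,M_q,L$, we have $\|\nabla f(\omega^*,X)\|_p\le M_p$ for $p\in\{2,q\}$, and for all $\omega,\omega'$,
$$\|\nabla f(\omega,X)-\nabla f(\omega',X)\|_q\le L|\omega-\omega'| .$$

**Assumption 3.** With $H=\nabla^2F(\omega^*)$, for some $\varrho<\infty$ and all $\omega$,
$$|\nabla F(\omega)-H(\omega-\omega^*)|\le\varrho|\omega-\omega^*|^2 .$$

We take $M_2\le M_q$, since replacing $M_2$ by $\min\{M_2,M_q\}$ only strengthens the theorems. Theorems 9 and 10 of [6] concern the recursion started at the minimizer, denoted there by $\omega_t^\circ$. Accordingly, we set $\omega_0=\omega^*$ throughout and write $\delta_t=\omega_t-\omega^*$.

### B. Distance to a ball

Let $R(x)=(|x|-M_2)_+$ be the distance from $x$ to the centered ball of radius $M_2$.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. For every $t\ge1$,*

$$\mathbb E|\delta_t|^2\lesssim M_2^2\gamma_t,\tag{2}$$

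$$\mathbb E R(\delta_t)^q\lesssim M_q^q\gamma_t^{q-1}.\tag{3}$$

*If Assumption 3 also holds, then*

$$|\mathbb E\delta_t|\lesssim\varrho M_2^2\gamma_t.\tag{4}$$

**Remark 1.** The bounds (2) and (4) are standard; see [15] and [6]. The exponent in (3) has a simple source. The inward drift of the recursion outweighs the variance of a step, except within distance $O(M_2\gamma_t)$ of the ball, where $R^q$ is very small. Localization to a ball also appears in [16], through a projected copy of the algorithm. Here the recursion is left unchanged. □

## III. Tail probability inequalities

The next proposition uses nothing about SGD.

**Proposition 2.** *Let $Z\in L^q$ be a real function of $X_1,\dots,X_t$, and let $D_h=\mathbb E_hZ-\mathbb E_{h-1}Z$. Suppose that*
$$\mathbb E_{h-1}D_h^2\le\sigma_h^2+\eta_h^2,\qquad 1\le h\le t,$$
*with constants $\sigma_h$ and random variables $\eta_h\in L^q$. Let $V>0$ and $W$ satisfy*
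$$V\ge(\mathbb EZ)^2+\sum_{h=1}^t\sigma_h^2,\qquad W\ge\sum_{h=1}^t\mathbb E|D_h|^q+\Big(\sum_{h=1}^t\|\eta_h\|_q^2\Big)^{q/2}.$$
*Then, with constants depending only on $q$,*

$$\mathbb P(|Z|>z)\le\frac{CW}{z^q}+2\exp\Big(-\frac{cz^2}{V}\Big),\qquad z>0.\tag{5}$$

*Moreover, $\mathbb E|Z|^q\le C(V^{q/2}+W)$.*

**Remark 2.** Proposition 2 is a hybrid of the martingale Fuk-Nagaev inequality ([17, 18]) and the Burkholder-Rosenthal inequality [19]. Its proof borrows the subtraction of the variance from exponential supermartingale arguments [20]. Using other convex functions in place of the exponential is also an established idea; see, for example, [21]. The function chosen here grows like $x^q$, which is why the increments need not be truncated. □

### A. The SGD iterates

**Theorem 3.** *Let $\beta\in(0,1)$ and suppose that Assumptions 1 and 2 hold. For all $t\ge1$ and $z>0$,*

$$\mathbb P(|\omega_t-\omega^*|>z)\le\frac{CM_q^qt^{(1-q)\beta}}{z^q}+2\exp\Big(-\frac{cz^2t^\beta}{M_2^2}\Big).\tag{6}$$

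**Remark 3.** Since $|\alpha^\top\delta_t|\le|\delta_t|$ for every unit vector $\alpha$, this contains [6, Theorem 9]. □

### B. The Polyak-Ruppert average

**Theorem 4.** *Let $\beta\in[1/2,1)$ and suppose that Assumptions 1–3 hold. For every unit vector $\alpha$ and all $t\ge1$ and $z>0$,*

$$\mathbb P(|\alpha^\top(\bar\omega_t-\omega^*)|>z)\le\frac{CM_q^qt}{(tz)^q}+2\exp\Big(-\frac{c_0z^2t}{M_2^2}\Big),\tag{7}$$

*where $c_0=c/(1+\varrho^2M_2^2)$.*

**Remark 4.** For $\beta>1/2$ this is [6, Theorem 10]. As in that paper, the bias is absorbed into the constant in the exponent, which is independent of $t$, $z$ and $\alpha$. The bound (3) is what makes the polynomial term sharp for every $q$. If we used $\|\delta_h\|_q=O(\gamma_h^{1/2})$ instead, the last term of $W$ would have order $t^{(1-\beta)q/2}$. This exceeds the required order $t$ when $q>2/(1-\beta)$. With (3), that term is $O(t^{1/2})$. □

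## IV. Proofs

Write $g_t(x)=\nabla f(\omega^*+x,X_t)$ and $T_t(x)=x-\gamma_tg_t(x)$. The random maps $T_t$ are independent, and $\delta_t=T_t(\delta_{t-1})$ with $\delta_0=0$. Assumptions 1 and 2 give $\mu\le L$ and, for $p\in\{2,q\}$,

$$x^\top\mathbb Eg_t(x)\ge\mu|x|^2,\qquad \|g_t(x)\|_p\le M_p+L|x|\le(1+L)\{M_p+R(x)\}.\tag{8}$$

Let $K\ge2L^2$ be a constant depending only on $q,L,\gamma_1$, to be fixed in Section IV-B. Put
$$\rho_t=1-\mu\gamma_t+K\gamma_t^2>0,\qquad \pi_{h,t}=\rho_{h+1}\cdots\rho_t,\qquad\pi_{t,t}=1 .$$
Expanding the square and using $\sqrt{1+u}\le1+u/2$, we get

$$\|T_t(x)-T_t(x')\|_2\le(1-2\mu\gamma_t+L^2\gamma_t^2)^{1/2}|x-x'|\le\rho_t|x-x'|.\tag{9}$$

We use $\gamma_{t-1}\le2\gamma_t$, for $t\ge2$, without comment.

### A. A lemma on the step sizes

The following is a version of Chung's lemma [22].

**Lemma 5.** *For each fixed real $r$, with constants that may also depend on $r$,*
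$$\pi_{h,t}\lesssim1,\qquad\sum_{h=1}^t\gamma_h^r\pi_{h,t}\lesssim\gamma_t^{r-1},\qquad\sum_{s\ge h}\pi_{h,s}\lesssim\gamma_h^{-1}.$$
*In particular, if $v_0=0$ and $v_t\le\rho_tv_{t-1}+b\gamma_t^r$ for all $t\ge1$, where $b\ge0$, then $v_t\lesssim b\gamma_t^{r-1}$.*

*Proof.* Since $\log(\gamma_{m-1}/\gamma_m)=O(1/m)=o(\gamma_m)$, all but finitely many $m$ satisfy
$$\rho_m\le e^{-\mu\gamma_m/2},\qquad(\gamma_{m-1}/\gamma_m)^{|r-1|}\le e^{\mu\gamma_m/4}.$$
Let $\Gamma_n=\gamma_1+\dots+\gamma_n$. Taking products gives, for all $m,n\ge1$,
$$\gamma_m^{r-1}\,\pi_{\min(m,n),\max(m,n)}\lesssim\gamma_n^{r-1}e^{-\mu|\Gamma_m-\Gamma_n|/4}.$$
The case $r=1$ is the first claim. Now multiply by $\gamma_m$ and sum over $m$, using
$$\sum_{m\ge1}\gamma_me^{-\mu|\Gamma_m-\Gamma_n|/4}\le e^{\mu\gamma_1/4}\int_{\mathbb R}e^{-\mu|u|/4}\,du .$$
The choice $n=t$ gives the second claim, and $n=h$, $r=0$ gives the third. Finally, $v_t\le b\sum_{h\le t}\gamma_h^r\pi_{h,t}$. □

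### B. Proof of Lemma 1

Each bound follows from a one-step inequality and Lemma 5. By (8),
$$\mathbb E|\delta_t|^2\le\rho_t\mathbb E|\delta_{t-1}|^2+2M_2^2\gamma_t^2,$$
which gives (2).

Assumptions 1 and 2 imply $x^\top Hx\ge\mu|x|^2$ and $|Hx|\le L|x|$, so $|(I-\gamma_tH)x|\le\rho_t|x|$ as in (9). Since $\mathbb E\delta_t=\mathbb E\delta_{t-1}-\gamma_t\mathbb E\nabla F(\omega_{t-1})$, Assumption 3 and (2) yield
$$|\mathbb E\delta_t|\le\rho_t|\mathbb E\delta_{t-1}|+C\varrho M_2^2\gamma_t^2,$$
which gives (4).

For (3), note that $R^q$ is continuously differentiable and vanishes on the ball. Outside the ball, its gradient is $qR^{q-1}x/|x|$. Its Hessian there has radial eigenvalue $q(q-1)R^{q-2}$ and tangential eigenvalues $qR^{q-1}/|x|\le qR^{q-2}$. As $R$ is 1-Lipschitz, Taylor's formula gives
$$R(x+y)^q\le R(x)^q+y^\top\nabla(R^q)(x)+C\{R(x)^{q-2}|y|^2+|y|^q\},$$
with $C$ depending only on $q$. Take $y=-\gamma_tg_t(x)$, abbreviate $R=R(x)$, and recall that $|x|=R+M_2$ when $R>0$. By (8), for some $C_1=C_1(q,L)$,

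$$\begin{aligned}
\mathbb ER(T_t(x))^q&\le R^q-q\mu\gamma_tR^{q-1}(R+M_2)+C_1\gamma_t^2R^{q-2}(M_2^2+R^2)+C_1\gamma_t^q(M_q^q+R^q)\\
&\le\rho_tR^q+\gamma_tM_2R^{q-2}(C_1\gamma_tM_2-q\mu R)+C_1M_q^q\gamma_t^q ,
\end{aligned}$$

where we now fix $K=\max\{2L^2,\,C_1(1+\gamma_1^{q-2})\}$. The middle term in the last line is positive only if $R<C_1\gamma_tM_2/(q\mu)$, and then it is at most $CM_2^q\gamma_t^q$. Hence
$$\mathbb ER(\delta_t)^q\le\rho_t\mathbb ER(\delta_{t-1})^q+CM_q^q\gamma_t^q,$$
which gives (3). □

### C. Proof of Proposition 2

In this proof, constants depend only on $q$. Define
$$\ell(x)=\begin{cases}e^x,&x\le0,\\1+x,&x>0,\end{cases}\qquad\phi=\ell^q,\qquad\psi=\min\{\ell^q,\ell^{q-2}\}.$$
The function $\phi$ is increasing, convex and continuously differentiable. Checking each half-line shows that
$$\psi\le\phi',\qquad\psi\le\phi^{1-2/q},\qquad\phi''\le q^2\psi\ \text{ away from }0 .$$
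Since $\ell$ is 1-Lipschitz, $\ell(x+u)\le2\max\{\ell(x),|u|\}$, and so $\psi(x+u)\le2^q\{\psi(x)+|u|^{q-2}\}$. With $\kappa=2^qq^2$, Taylor's formula therefore gives

$$\phi(x+y)\le\phi(x)+\phi'(x)y+\kappa\psi(x)y^2+\kappa|y|^q,\qquad x,y\in\mathbb R.\tag{10}$$

Fix $z>0$ and let $\lambda=z/(\kappa V)$. Set
$$Y_0=-\lambda z,\qquad Y_h=Y_{h-1}-\kappa\lambda^2\sigma_h^2+\lambda D_h .$$
Apply (10) with $x=Y_{h-1}-\kappa\lambda^2\sigma_h^2$ and $y=\lambda D_h$. The linear term has conditional mean zero, so

$$\begin{aligned}
\mathbb E_{h-1}\phi(Y_h)&\le\phi(x)+\kappa\lambda^2\sigma_h^2\phi'(x)+\kappa\lambda^2\eta_h^2\phi(x)^{1-2/q}+\kappa\lambda^q\mathbb E_{h-1}|D_h|^q\\
&\le\phi(Y_{h-1})+\kappa\lambda^2\eta_h^2\phi(Y_{h-1})^{1-2/q}+\kappa\lambda^q\mathbb E_{h-1}|D_h|^q .
\end{aligned}$$

The second line uses the convexity and monotonicity of $\phi$. Let $m=\max_{0\le h\le t}\mathbb E\phi(Y_h)$, which is finite because $\phi(x)\le(1+|x|)^q$. Taking expectations, applying Hölder's inequality and summing over $h$, we obtain
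$$m\le e^{-q\lambda z}+\kappa(\lambda^qW)^{2/q}m^{1-2/q}+\kappa\lambda^qW .$$
By Young's inequality, the middle term is at most $m/2+C\lambda^qW$. Put $S=Z-\mathbb EZ$. The choice of $\lambda$ gives $Y_t\ge\lambda(S-2z)$, whence

$$\mathbb E\phi\big(\lambda(S-2z)\big)\le m\le2e^{-q\lambda z}+C\lambda^qW.\tag{11}$$

The same bound holds for $-S$. Since $\phi(\lambda z)\ge\max\{1,(\lambda z)^q\}$, Markov's inequality yields
$$\mathbb P(|S|>3z)\le4e^{-qz^2/(\kappa V)}+CWz^{-q}.$$
The right side also bounds $\mathbb P(|Z|>4z)$. Indeed, if $z\ge\sqrt V$ then $|\mathbb EZ|\le z$, and otherwise the right side exceeds $1$. Using $\min\{1,4e^{-u}\}\le2e^{-u/2}$ and replacing $z$ by $z/4$ proves (5). The moment bound follows from (11) for $\pm S$ with $z=\sqrt V$, because $\phi(x)\ge x_+^q$. □

### D. Proof of Theorems 3 and 4

Both theorems concern a variable $Z=\sum_{s=1}^tu_s(\delta_s)$, where $u_s:\mathbb R^d\to\mathbb R$ is $w_s$-Lipschitz. By (3), $Z\in L^q$. Independence of the maps $T_s$ gives
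$$\mathbb E_hZ=\sum_{s<h}u_s(\delta_s)+G_h(\delta_h),\qquad G_h(x)=\sum_{s=h}^t\mathbb E\,u_s(T_s\circ\dots\circ T_{h+1}(x)),$$
where the empty composition is the identity. Thus $D_h=\xi_h-\mathbb E_{h-1}\xi_h$ with $\xi_h=G_h(\delta_h)-G_h(\delta_{h-1})$. By (9), $G_h$ is Lipschitz with constant $\sum_{s=h}^tw_s\pi_{h,s}$, so
$$|\xi_h|\le a_h|g_h(\delta_{h-1})|,\qquad a_h=\gamma_h\sum_{s=h}^tw_s\pi_{h,s}.$$
It follows from (8) that
$$\mathbb E_{h-1}|D_h|^p\lesssim a_h^p\{M_p^p+R(\delta_{h-1})^p\},\qquad p\in\{2,q\}.$$
Proposition 2 therefore applies with $\sigma_h=Ca_hM_2$ and $\eta_h=Ca_hR(\delta_{h-1})$. In view of (3), it suffices that

$$V\ge(\mathbb EZ)^2+CM_2^2\sum_{h=1}^ta_h^2,\qquad W\ge CM_q^q\Big\{\sum_{h=1}^ta_h^q+\Big(\sum_{h=1}^ta_h^2\gamma_h^{2-2/q}\Big)^{q/2}\Big\}.\tag{12}$$

*The last iterate.* Take $Z=|\delta_t|$, so that $a_h=\gamma_h\pi_{h,t}$. By Lemma 5, the three sums in (12) are $O(\gamma_t)$, $O(\gamma_t^{q-1})$ and $O(\gamma_t^{3-2/q})$, respectively. By (2), $(\mathbb EZ)^2\lesssim M_2^2\gamma_t$. We may thus take
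$$V=CM_2^2\gamma_t,\qquad W=CM_q^q\gamma_t^{q-1},$$
and (5) becomes (6).

*The average.* Take $Z=\sum_{s=1}^t\alpha^\top\delta_s$. Then $a_h\lesssim1$ by Lemma 5. Since $\beta\ge1/2$, (4) gives $|\mathbb EZ|\lesssim\varrho M_2^2t^{1-\beta}\le\varrho M_2^2t^{1/2}$, and
$$\sum_{h=1}^t\gamma_h^{2-2/q}\lesssim\sum_{h=1}^th^{-1+1/q}\lesssim t^{1/q}.$$
We may thus take
$$V=CM_2^2(1+\varrho^2M_2^2)\,t,\qquad W=CM_q^q\,t,$$
and (5) at level $tz$ becomes (7). □

## V. Conclusion and discussion

Both Nagaev-type inequalities of [6] follow from the Doob martingale of the original recursion, the drift estimate (3) and the Taylor bound (10).

The same computation also recovers the moment bounds of [6, Theorems 4 and 5]. For any $\beta\in(0,1)$, (12) allows $V=C(M_2^2t+\varrho^2M_2^4t^{2-2\beta})$ and $W=CM_q^qt^{q/2}$ in the case of the average. The last assertion of Proposition 2, applied in the two cases, gives
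$$\|\omega_t-\omega^*\|_q\lesssim M_q\gamma_t^{1/2},\qquad\|\alpha^\top(\bar\omega_t-\omega^*)\|_q\lesssim M_qt^{-1/2}+\varrho M_2^2t^{-\beta}.$$
Summing the second bound over coordinates gives its norm version, with a constant depending on $d$. The separate results of [6] for $q\in(1,2)$, which have no Gaussian term, are not treated here.
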